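# Layered NIN-AND Tree Models: A Different Tree at Each Effect Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-valued Non-Impeding Noisy-AND Tree (NAT) model applies the same tree of reinforcing and undermining gates at every intensity of the effect. We ask when each intensity can have its own tree. Call a sequence of trees *safe* if it yields a valid probability table for all single-causal probabilities. We show that a sequence is safe exactly when each tree can be derived from the tree of the next higher intensity by the switch rule of multiplicative linear logic with mix. For models with one always-active leak cause, we obtain a complete characterization by allowing one application of one further rule between consecutive trees. Both conditions can be tested in polynomial time. In contrast, deciding validity for one given set of single-causal probabilities is coNP-complete, already for a ternary effect. For $n$ causes and $\eta=n^{o(1)}$ active effect values, there are $n^{(1+o(1))\eta n}$ safe sequences, against $n^{(1+o(1))n}$ NATs. The resulting models retain an exact multiplicative factorization of size linear in $n$.

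## 1 Introduction

In a Bayesian network, an unrestricted Conditional Probability Table (CPT) grows exponentially with the number $n$ of causes. Noisy-OR (Pearl 1988) and noisy-MAX (Henrion 1989) need only linearly many parameters, but their causes can only reinforce one another. NAT models (Xiang and Jia 2007; Xiang 2012) also let causes undermine one another, according to a tree of gates. They can be prepared for inference by Multiplicative Factorization (MF) (Xiang and Jin 2016) or by de-causalization (Xiang and Loker 2018).

In the MF of Xiang and Jin (2016), a gate has a separate auxiliary variable for each active effect value. The probability of reaching each intensity is computed separately, and consecutive results are subtracted. This suggests dropping the requirement that all intensities share a tree. The requirement is restrictive: two drugs may reinforce each other in bringing some relief, yet undermine each other in bringing full recovery. With different trees, however, the differences can be negative. We determine exactly which sequences of trees avoid this, both without a leak and with one always-active leak cause (Henrion 1989; Xiang and Jiang 2018). To our knowledge, the question has not been considered before.

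The closest earlier work is in proof theory. If all causes are always active, comparing two trees amounts to Boolean implication between read-once formulas. Such *linear inferences* are coNP-complete to recognize, and they have no sound and complete polynomial-time decidable linear rewriting system unless NP = coNP (Das and Straßburger 2016). We show that allowing inactive causes changes the comparison into provability in multiplicative linear logic with mix (Fleury and Retoré 1994). The combinatorial part of that result, (b) ⇔ (c) in Theorem 1, is known: it is the criterion of Retoré (2003), expressed with the switch rule (Guglielmi 2007). The leak case falls under neither theory, and its characterization (Theorem 2) is our main technical result.

Sec. 2 reviews NAT models, and Sec. 3 defines layered models and the issues they raise. Sec. 4 translates safety into a graph condition. Secs. 5 and 6 give the two characterizations. Sec. 7 treats validity for given probabilities. Secs. 8 and 9 address expressiveness and factorization.

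## 2 Background

The effect $e$ has values $e^0,\dots,e^\eta$ of increasing intensity. Each of the $n$ causes in $C$ has one inactive value and between 1 and $m$ active values. Each active value has a *single-causal distribution*, which is the distribution of $e$ when no other cause is active. Given a configuration $x$ of the causes, let $X$ be its set of active causes. For $c\in X$, let $p^k_c$ be the single-causal probability of $e\ge e^k$ at the value that $c$ takes in $x$. Then $p^1_c\ge\dots\ge p^\eta_c$.

We write $\wedge$ for a direct gate and $\vee$ for a dual gate. A *tree* is an expression in $\wedge$ and $\vee$ with no repeated cause, taken up to associativity and commutativity. The empty tree $\bot$ is neutral for both gates. The restriction $T|X$ replaces the causes outside $X$ by $\bot$. A *context* $K[\cdot]$ is a tree with a hole in place of one cause. Two causes *undermine* in $T$ if they first meet at a $\wedge$ gate, and *reinforce* otherwise. Restriction preserves these relations.

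A *state* $\sigma$ assigns to each cause $1$ (active and successful), $0$ (active and failed) or $\bot$ (inactive). The value $T(\sigma)$ is the Boolean value of $T$ restricted to its active causes, or $\bot$ if there are none. This is the three-valued logic of Sobociński (1952). Define

$$F_T(X,p)=\Pr[T(\sigma)=1],$$

where causes outside $X$ are inactive and each $c\in X$ succeeds independently with probability $p_c$. Among inputs with active causes, a direct gate thus multiplies success probabilities, and a dual gate multiplies failure probabilities. The multi-valued NAT model with tree $T$ is given by $P(e\ge e^k\mid x)=F_T(X,p^k)$ (Xiang 2012).

## 3 Technical Issues

A *layered NAT model* has trees $T_1,\dots,T_\eta$, each over all of $C$. Its table is

$$P(e^k\mid x)=S_k-S_{k+1},\qquad S_k=F_{T_k}(X,p^k)\ \ (1\le k\le\eta),\quad S_0=1,\quad S_{\eta+1}=0. \tag{1}$$

The entries sum to one and reproduce the single-causal distributions. The model is *valid* if no entry is negative.

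The sequence $(T_1,\dots,T_\eta)$ is *safe* if the model is valid for all single-causal distributions. Its numbers can then be elicited or learned without side constraints. If a cause $\ell$ is designated as the *leak*, only configurations with $\ell$ active are considered, and the corresponding property is called *leak-safe*.

With two causes, $(T_1,T_2)=(c_1\vee c_2,\ c_1\wedge c_2)$ is safe and the reverse order is not. Is it enough, then, that every undermining pair keeps undermining at higher intensities? Consider

$$T_1=(c_2\wedge c_3)\vee(c_4\wedge c_1),\qquad T_2=(c_1\vee c_2)\wedge(c_3\vee c_4).$$

Every pair meets this condition. Yet if each cause alone yields $e^0$ or $e^2$ with equal probability, activating all four gives $P(e^1\mid x)=7/16-9/16<0$.

A leak raises the opposite issue. The sequence $(\ell\vee(u\wedge v),\ \ell\wedge(u\vee v))$ is leak-safe, although $u$ and $v$ change from undermining to reinforcing. We must therefore identify all obstructions to safety, and then determine when a leak masks them.

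## 4 Violations and Flows

A *violation* of a pair of trees $(A,B)$ is a state with $A(\sigma)=1$ and $B(\sigma)=0$. It is an *$\ell$-violation* if $\ell$ is active in it.

**Lemma 1** *A sequence is safe iff no pair $(T_{k+1},T_k)$ has a violation. It is leak-safe iff no such pair has an $\ell$-violation.*

*Proof.* The entries for $e^0$ and $e^\eta$ are always nonnegative. Let $1\le k<\eta$, and suppose no violation of $(T_{k+1},T_k)$ has active set $X$. Then

$$F_{T_{k+1}}(X,p^{k+1})\le F_{T_k}(X,p^{k+1})\le F_{T_k}(X,p^k),$$

where the second inequality holds because $T_k|X$ is monotone. Conversely, given a violation, let its successful causes produce $e^\eta$ with certainty and its failed causes produce $e^0$. Then $P(e^k\mid x)=-1$. ∎

By continuity, an unsafe sequence has entries arbitrarily close to $-1$ even with strictly positive single-causal distributions.

To prepare for the leak, we allow $A$ and $B$ to have different causes. A cause is *shared* if it occurs in both trees, and *free* otherwise.

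Write $A$ as a conjunction of *blocks*, none with top gate $\wedge$. Write $B$ as a disjunction of blocks, none with top gate $\vee$. Bracket each block so that every gate has two inputs. The graph $G(A,B)$ has a vertex for each cause and for each gate of a block, and it joins each gate to its two inputs. The edge from a subtree to the gate that it feeds is its *output edge*. A cause has at most one edge in each tree.

Call the $\wedge$ gates of $A$ and the $\vee$ gates of $B$ *strict*. Every strict gate in the graph has an output edge. These definitions are symmetric under exchanging $(A,\wedge,0)$ with $(B,\vee,1)$.

A *flow* is a set of edges of $G(A,B)$, each given one direction, such that:

- **(F1)** Every gate or shared cause with an incoming edge has an outgoing edge.
- **(F2)** If an input edge of a strict gate is incoming, its output edge is outgoing.
- **(F3)** No cause has two outgoing edges.

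An edge points *down* if it is directed from a gate to one of its inputs, and *up* otherwise.

**Lemma 2** *(a) If a flow touches a shared cause, there is a violation whose active causes are exactly those that the flow touches. (b) If a shared cause $c$ is active in some violation, then some flow has an edge leaving $c$.*

*Proof.* (a) Set $\sigma(c)=0$ if $c$ has an outgoing edge in $A$ or an incoming edge in $B$. Set $\sigma(c)=1$ if it has an outgoing edge in $B$ or an incoming edge in $A$. By (F1) and (F3), these cases are exclusive. All other causes are inactive.

We claim that a subtree of a block of $A$ has value 1 if its output edge points down, and has value other than 0 if it has no output edge in the flow. For a cause, this follows from the definition of $\sigma$ and (F1). For a gate $g$ whose output edge does not point up, there are two cases.

- No input edge points up. By induction neither input has value 0, so neither does $g$. If the output edge points down, (F1) makes an input edge point down. That input has value 1, and hence so does $g$.
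- Some input edge points up. By (F2), $g$ is a $\vee$ gate. By (F1), its other input edge points down. Hence $g$ has value 1.

Thus no block of $A$ has value 0. Since $A$ has an active cause, $A(\sigma)=1$. By symmetry, $B(\sigma)=0$.

(b) In $A$, direct the output edge of a subtree up if the subtree has value 0, and down if it has value 1. Use the opposite rule in $B$, and omit the edges of subtrees with value $\bot$. Then (F3) holds.

No block of $A$ has value 0, so every subtree of a block of $A$ with value 0 has an output edge, which points up. The symmetric statement holds for $B$. This gives (F2) and an outgoing edge at every active shared cause. Finally, a gate of $A$ with an incoming edge has value 0 or 1. In the first case its output edge is outgoing, and in the second an input edge is. With the symmetric statement for $B$, this gives (F1). ∎

A cycle is *legal* if it contains the output edge of every strict gate on it. Either orientation of a legal cycle is a flow. Every cycle contains a cause, and all its causes are shared. We find legal cycles with the following result of Seymour and Giles, which is equivalent to Kotzig's theorem on unique perfect matchings (Seymour 1979; Szeider 2004). A *bridge* is an edge that lies on no cycle.

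**Lemma 3 (Seymour and Giles)** *In a finite connected graph with at least two vertices and no bridge, let each vertex choose an incident edge. Then some cycle contains the chosen edge of each of its vertices.*

## 5 Safe Sequences without a Leak

A *ring* of $(A,B)$ is a cyclic sequence $y_1,\dots,y_{2t}$ of distinct shared causes, with $t\ge1$, that satisfies two conditions. Among these causes, the pairs reinforcing in $A$ are exactly the pairs $\{y_{2j-1},y_{2j}\}$. The pairs undermining in $B$ are exactly the pairs $\{y_{2j},y_{2j+1}\}$. The two restrictions are then

$$(y_1\vee y_2)\wedge\dots\wedge(y_{2t-1}\vee y_{2t})\quad\text{and}\quad(y_2\wedge y_3)\vee\dots\vee(y_{2t}\wedge y_1). \tag{2}$$

**Lemma 4** *Every ring is the set of causes of a legal cycle.*

*Proof.* In $A$, the causes $y_{2j-1}$ and $y_{2j}$ first meet at a $\vee$ gate $g_j$. No third cause of the ring lies below $g_j$, since it would reinforce with one of these two. The $t$ paths joining the pairs in $A$ are therefore vertex-disjoint. Each path uses the output edge of every gate on it except $g_j$, which is not strict. Together with the corresponding paths in $B$, they form a legal cycle. ∎

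A *switch* is the following rewriting step, applied in any context:

$$P\wedge(Q\vee R)\ \to\ (P\wedge Q)\vee R .$$

Here $P$ and $R$ are nonempty, while $Q$ may be empty. The case $Q=\bot$ is the mix rule $P\wedge R\to P\vee R$. We write $\to^*$ for zero or more switches. For any context $K$ and possibly empty trees $P$ and $Q$,

$$P\wedge K[Q]\to^*K[P\wedge Q],\qquad K[P\vee Q]\to^*P\vee K[Q]. \tag{3}$$

Indeed, $P$ can be moved past each gate between the top and the hole by either associativity or one switch.

**Lemma 5** *Let the vertices of $G(A,B)$ be divided into two sides joined by at most one edge. Let $A_i$ and $B_i$ be the restrictions of $A$ and $B$ to the causes on side $i$. Then $A$ can be transformed into $B$ by switches, one replacement of $A_1$ by $B_1$ in a context, and one replacement of $A_2$ by $B_2$ in a context.*

*Proof.* Write $\mapsto$ for the replacements. If no edge joins the sides, then $A=A_1\wedge A_2$ and $B=B_1\vee B_2$. Make both replacements and apply mix.

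Otherwise, the joining edge is the output edge of a subtree $Q$, say on side 1. The rest of its block is on side 2, and every other block lies within one side. We use (3) in both of the following cases.

If $Q$ is in $A$, then $A=R\wedge K[Q]$, where $A_1=R\wedge Q$ and $A_2=K[\bot]$. Hence

$$A\to^*K[A_1]\mapsto K[B_1]\to^*B_1\vee A_2\mapsto B_1\vee B_2=B.$$

If $Q$ is in $B$, then $B=R\vee K[Q]$, where $B_1=R\vee Q$ and $B_2=K[\bot]$. Hence

$$A=A_1\wedge A_2\mapsto A_1\wedge B_2\to^*K[A_1]\mapsto K[B_1]\to^*B.\qquad∎$$

**Theorem 1** *For trees $A$ and $B$ over the same $n$ causes, the following are equivalent:*

*(a) $(A,B)$ has no violation;*

*(b) $(A,B)$ has no ring;*

*(c) $A\to^*B$.*

*Hence a sequence is safe iff $T_\eta\to^*\cdots\to^*T_1$. The conditions can be decided in $O(n^2)$ time per pair, and a ring, if one exists, can be found in $O(n^3)$ time.*

*Proof.* (a) ⇒ (b) follows from Lemmas 4 and 2(a).

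(b) ⇒ (a). Take a violation with active set $X$. Descend from the top of $A|X$, entering all inputs of each $\wedge$ gate and one input of value 1 of each $\vee$ gate. This reaches a nonempty set $J$ of successful causes. They pairwise undermine in $A$, and each cause in $X\setminus J$ reinforces in $A$ with some member of $J$. Symmetrically, there is a nonempty set $I$ of failed causes that pairwise reinforce in $B$, such that each cause in $X\setminus I$ undermines in $B$ with some member of $I$.

For $i\in I$ and $j\in J$, draw an arc from $i$ to $j$ if they reinforce in $A$, and from $j$ to $i$ if they undermine in $B$. Every vertex has an outgoing arc. Take a shortest directed cycle $i_1,j_1,\dots,i_t,j_t$. There are no further arcs among its vertices.

Suppose $i_a$ and $i_b$ reinforce in $A$ for some $a\ne b$. Then the reinforcing pairs among $j_a,i_a,i_b,j_b$ form exactly a path on four vertices. Both this path and its complement are connected. This is impossible, since the top gate of $A$ restricted to the four causes disconnects one of the two relations. Symmetrically, no $j_a$ and $j_b$ undermine in $B$. The cycle is therefore a ring.

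(c) ⇒ (a). Restricted to any set of causes, a switch becomes an identity or another switch. Each switch is a Boolean implication, and contexts are monotone.

(a) ⇒ (c). Use induction on $n$, the case $n=1$ being trivial. By Lemma 2(a), there is no legal cycle. Let each strict gate choose its output edge, and let other vertices choose arbitrarily. By Lemma 3, $G(A,B)$ is disconnected or has a bridge. Either way it has two sides as in Lemma 5, and each side contains a cause because every gate has two inputs. A violation of $(A_i,B_i)$ would extend to $(A,B)$ by making the other causes inactive. By induction $A_i\to^*B_i$ for $i=1,2$, and Lemma 5 gives $A\to^*B$.

This induction is also an algorithm. It makes at most $n-1$ splits, each found in linear time. Either it completes, or it meets a connected bridgeless graph with at least two causes, which certifies a violation. To find a ring, consider each cause in turn and delete it if a violation remains. The surviving set is a minimal set with a violation, so it is a ring. ∎

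**Corollary 1** *A safe sequence contains at most $\binom n2+1$ distinct trees. For every even $n$, there is an unsafe sequence of two trees whose restriction to every proper subset of the causes is safe.*

*Proof.* A switch changes the pairs between $P$ and $R$ from undermining to reinforcing, and changes no other pair. For the second claim, let $A=T_2$ and $B=T_1$ be the trees in (2) with $2t=n$. Any ring must follow the given cyclic order, so it uses every cause. ∎

## 6 Safe Sequences with a Leak

When $\ell$ is active, $\ell\wedge P$ implies $\ell$, which implies $\ell\vee P'$, whatever $P$ and $P'$ are. Accordingly, write $A\rightsquigarrow B$ if there are a context $U$ and possibly empty trees $P$ and $P'$ with

$$A\to^*U[\ell\wedge P],\qquad U[\ell\vee P']\to^*B. \tag{4}$$

When $P$ and $P'$ have the same causes, the middle step is, up to switches, the supermix rule of Das (2013) applied at $\ell$. We show that one such step accounts for every leak-safe pair. The relation $\rightsquigarrow$ is preserved by adding switches at either end and by placing both trees in a common context.

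The main difficulty is that a leak-safe pair may have rings. To *unlink* a ring, give its causes fresh names in $B$, so that their values in the two trees can be chosen independently. The next lemma shows that this extra freedom cannot turn a pair without an $\ell$-violation into a pair with one.

**Lemma 6** *Let $\ell$ be shared, and let $(A,B^\circ)$ result from $(A,B)$ by unlinking a ring that does not contain $\ell$. Then $(A,B)$ has an $\ell$-violation iff $(A,B^\circ)$ has one.*

*Proof.* A violation of $(A,B)$ transfers to $(A,B^\circ)$ by copying values to the new names.

For the converse, let $Z$ be the legal cycle of the ring in $G(A,B)$. The graph $G(A,B^\circ)$ differs from $G(A,B)$ only in that each cause of $Z$ is split in two. By Lemma 2(b), it has a flow with an edge leaving $\ell$.

Walk along this flow from $\ell$. Whenever the walk enters a strict gate by an input edge, leave by the output edge. Stop on reaching a gate of $Z$ or a free cause. By (F1) and (F2), the walk can continue in every other case, possibly forever. Let $W$ be the set of directed edges traversed.

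The causes of $Z$ and their copies are adjacent only to gates of $Z$, so the walk never visits them. Hence $W$ lies in $G(A,B)$ and has no edge in common with $Z$. If the walk never meets $Z$, then $W$ is a flow of $G(A,B)$.

Otherwise, $W$ satisfies the flow conditions everywhere except at its last vertex, a gate $g$ of $Z$. Add $Z$, oriented cyclically. If $g$ is strict, its output edge belongs to $Z$, and we choose the orientation that makes this edge outgoing. The union is a flow.

In both cases, Lemma 2(a) gives an $\ell$-violation of $(A,B)$. ∎

Once the rings are gone, we attach the free causes to the leak, much as weakened formulas are attached by jumps in proof nets.

**Lemma 7** *Let $\ell$ be shared by $A$ and $B$. If $(A,B)$ has no ring and no $\ell$-violation, then $A\rightsquigarrow B$.*

*Proof.* Use induction on the total number of causes. Both hypotheses pass to restrictions that contain $\ell$. If there is no free cause, Theorem 1 gives (4) with $P$ and $P'$ empty. Assume there is one, and let $G=G(A,B)$.

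*Case 1: $G$ is disconnected.* Write $A=A_1\wedge A_2$ and $B=B_1\vee B_2$, where $A_1$ and $B_1$ consist of the blocks in the component of $\ell$. By induction, (4) holds for $(A_1,B_1)$ with some $U$, $P$ and $P'$. By (3),

$$A\to^*U[\ell\wedge P\wedge A_2],\qquad U[\ell\vee P'\vee B_2]\to^*B.$$

*Case 2: $G$ is connected.* Form $G^+$ by adding a vertex $z$ adjacent to $\ell$ and to all free causes. Let $z$ choose the edge $z\ell$, let each strict gate choose its output edge, and let other vertices choose arbitrarily. Suppose $G^+$ has no bridge, and take a cycle given by Lemma 3.

- If the cycle avoids $z$, it is a legal cycle of $G$. Lemma 2(a) gives a violation in which only shared causes are active. By Theorem 1, there is a ring.
- If the cycle contains $z$, deleting $z$ leaves a path from $\ell$ to a free cause. Directed away from $\ell$, this path is a flow. Lemma 2(a) gives an $\ell$-violation.

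Both outcomes are excluded, so $G^+$ has a bridge. The bridge is not incident with $z$, because $G$ is connected and $z$ has at least two neighbors. It therefore divides $G$ into two sides, one of which contains $\ell$ and all free causes.

The other side contains at least one cause, and all its causes are shared. Its restricted trees are related by $\to^*$, by Theorem 1. The restricted trees on the side of $\ell$ are related by $\rightsquigarrow$, by induction. Lemma 5 now gives $A\rightsquigarrow B$. ∎

**Theorem 2** *Let $A$ and $B$ be trees over the same $n$ causes, one of which is the leak $\ell$. Then $(A,B)$ has no $\ell$-violation iff $A\rightsquigarrow B$. Hence a sequence is leak-safe iff $T_{k+1}\rightsquigarrow T_k$ for all $1\le k<\eta$. This can be decided in $O(n^4)$ time per pair.*

*Proof.* If (4) holds, each step, including the middle one, restricts to a Boolean implication on every set containing $\ell$. So there is no $\ell$-violation.

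Conversely, suppose there is none. By Lemmas 4 and 2(a), no ring contains $\ell$. By Lemma 6, unlinking a ring preserves the hypothesis, and it reduces the number of shared causes. Repeat until a pair $(A,B^\circ)$ without rings is reached. Lemma 7 gives (4) for this pair. The causes of $U$ occur in both $A$ and $B^\circ$, so none of them was unlinked. Restoring the original names in $P'$ and in the second derivation gives (4) for $(A,B)$.

The algorithm follows the proof. It finds at most $n/2$ rings by applying Theorem 1 to the shared causes. It rejects if a ring contains $\ell$, and unlinks the ring otherwise. It then runs the recursion of Lemma 7 in $O(n^2)$ time. The recursion can fail only at a bridgeless $G^+$. Since no ring remains, such a failure certifies an $\ell$-violation, which transfers to the original pair by Lemma 6. ∎

The switches around the extra step matter. For example, the following derivation changes $u\vee v$ into $u\wedge v$, although this subtree starts far from the leak. The third step is the extra one.

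$$\begin{aligned}(\ell\vee a)\wedge\big((b\wedge(u\vee v))\vee c\big)&\to\big((\ell\vee a)\wedge b\wedge(u\vee v)\big)\vee c\\&\to\big(((\ell\wedge(u\vee v))\vee a)\wedge b\big)\vee c\\&\rightsquigarrow\big((\ell\vee(u\wedge v)\vee a)\wedge b\big)\vee c\\&\to\ell\vee(u\wedge v)\vee(a\wedge b)\vee c.\end{aligned}$$

## 7 Validity for Given Probabilities

One might instead accept an arbitrary sequence and check only the elicited numbers. Unless P = NP, this is harder than checking all numbers at once. The reduction below adapts the idea of paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976). Nguyễn and Straßburger (2023) prove a related hardness result for pomset proof nets.

**Theorem 3** *Deciding whether a layered NAT model with rational parameters is valid is coNP-complete. This holds even with $\eta=2$, binary causes, no leak, and strictly positive single-causal distributions.*

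*Proof.* A configuration with a negative entry can be checked in polynomial time, so the problem is in coNP.

For hardness, take a CNF formula with $r\ge1$ nonempty clauses in which every variable occurs with both signs. Satisfiability of such formulas is NP-complete. For each ordered pair $(o,o')$ of complementary literal occurrences, create a *weak* cause $w_{oo'}$ and a *strong* cause $s_{oo'}$, both belonging to $o$. List the pairs belonging to $o$ in any order as $(w_o^1,s_o^1),\dots,(w_o^{q(o)},s_o^{q(o)})$. Let $O_j$ be the set of occurrences in clause $j$, with $O_{r+1}=O_1$. Define

$$A=\bigwedge_{\{o,o'\}}\big((w_{oo'}\wedge s_{o'o})\vee(w_{o'o}\wedge s_{oo'})\big),$$

$$B=\bigvee_{o,\ a<q(o)}(s_o^a\wedge w_o^{a+1})\ \vee\ \bigvee_{j=1}^r\Big(\bigwedge_{o\in O_j}s_o^{q(o)}\wedge\bigwedge_{o\in O_{j+1}}w_o^1\Big).$$

Each cause occurs once in each tree. For nonempty $X$, let $\tau_X$ be the state with active set $X$ in which strong causes succeed and weak causes fail. Then:

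1. $A(\tau_X)=1$ iff $w_{oo'}\in X$ always implies both $s_{oo'}\in X$ and $w_{o'o}\notin X$.
2. $B(\tau_X)=0$ iff every block of $B$ that meets $X$ contains a weak cause of $X$.

If the formula is satisfiable, choose one true occurrence in each clause, and let $X$ consist of their causes. Both conditions hold, so $\tau_X$ is a violation.

Conversely, suppose $\tau_X$ is a violation. Then $X$ contains a weak cause. Each $w_o^a\in X$ forces $s_o^a\in X$. This in turn forces $w_o^{a+1}\in X$ or, if $a=q(o)$, forces the first weak cause of some occurrence in the next clause into $X$. Going around the clauses, we find in each an occurrence with all its causes in $X$. By condition 1, no two of these occurrences are complementary. So the formula is satisfiable.

Now set $T_1=B$, $T_2=A$, $\delta=1/(4n)$ and $\varepsilon=\delta^{n+1}$. Give strong causes the distribution $(\varepsilon,\ \delta-\varepsilon,\ 1-\delta)$ over $(e^0,e^1,e^2)$, and give weak causes the reversed distribution. Only an entry $S_1-S_2$ with $X\neq\emptyset$ can be negative. Monotonicity and the union bound give the following.

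- If $\tau_X$ is a violation, then $S_1\le n\delta=1/4$ and $S_2\ge1-n\delta=3/4$.
- If $B(\tau_X)=1$, then $S_1\ge1-n\varepsilon$. Also $S_2\le1-\delta^n$, since all active causes fail with probability at least $\delta^n$ under $p^2$.
- If $A(\tau_X)=0$, then $S_2\le n\varepsilon$. Also $S_1\ge\delta^n$, since all active causes succeed with probability at least $\delta^n$ under $p^1$.

As $n\varepsilon<\delta^n$, the model is valid iff the formula is unsatisfiable. ∎

## 8 Expressiveness of Safe Sequences

Although Theorem 1 constrains consecutive trees, on a logarithmic scale it leaves almost all the freedom of choosing them independently.

**Proposition 1** *If $\eta=n^{o(1)}$, the number of safe sequences over $n$ causes is $n^{(1+o(1))\eta n}$.*

*Proof.* Counting leaf orders, binary shapes and gate types shows that there are at most $n!\,8^n$ trees. This gives the upper bound.

For the lower bound, let $b=\eta\lceil\log_2 n\rceil$ and $q=\lfloor n/(2b)\rfloor$. Fix disjoint groups $D_1,\dots,D_b,R_1,\dots,R_b$ of $q$ causes each. At intensity $k$, give $D_i$ the key $i+k$ and $R_j$ the key $j$. Sort the causes by increasing key, placing ungrouped causes last. When two groups tie, alternate their causes, starting from the $R$ group, in any of the $(q!)^2$ ways.

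Build $T_k$ by attaching the causes at the top in this order, using $\wedge$ for causes in $D$ groups and $\vee$ for all others. A pair then undermines iff its later member is in a $D$ group.

A pair that undermines in $T_k$ also undermines in $T_{k+1}$, so $(T_{k+1},T_k)$ has no ring of two causes. In any set of four or more causes, the last in the order of $T_{k+1}$ reinforces with all or none of the others. So there is no larger ring either, and the sequence is safe.

Different alternations give different undermining pairs, and each intensity has at least $b-\eta$ ties. We obtain at least $(q!)^{2(b-\eta)\eta}=n^{(1-o(1))\eta n}$ sequences. ∎

For fixed strictly positive single-causal distributions, the constructed sequences define distinct CPTs, because configurations with two active causes reveal the undermining pairs at each intensity.

## 9 MF of Layered NAT Models

Let $n\ge2$, and merge adjacent gates of the same type in each tree. Give every gate $g$ of every $T_k$ an auxiliary variable $d_g\in\{0,1,2\}$. Link $d_g$ to each input cause $c$ of $g$, and to $d_h$ for each input gate $h$. Table 1 gives the link potentials. Those on causes are the MDi and EDu clink potentials of Xiang and Jin (2016).

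Table 1: Link potentials $f(d_g,c)$ and $f(d_g,d_h)$ for a gate $g$ of $T_k$

| $d_g$ | $c$ inactive | $c$ active, $g$ direct | $c$ active, $g$ dual | $d_h=0$ | $d_h=1$ | $d_h=2$ |
|---|---|---|---|---|---|---|
| 0 | 1 | $p_c^k$ | $1-p_c^k$ | $-1$ | 1 | 1 |
| 1 | 1 | 1 | 1 | 0 | 1 | 0 |
| 2 | 1 | 0 | 0 | 0 | 0 | 1 |

A selector $t\in\{0,\dots,\eta\}$ joins the layers. For the top gate $g$ of $T_k$, the potential $f(t,d_g)$, listed for $d_g=0,1,2$, is:

- $(0,1,0)$ if $t\ne k$;
- $(1,0,-1)$ if $t=k$ and $g$ is direct;
- $(-1,1,0)$ if $t=k$ and $g$ is dual.

Finally, $f(t,e^j)$ is $1$ if $t=j$, is $-1$ if $t=j+1$, and is $0$ otherwise.

**Proposition 2** *Summing the product of these potentials over all auxiliary variables gives the table (1). The potentials have $O(nm\eta+\eta^2)$ entries in total.*

*Proof.* For a gate $g$ of $T_k$, let $z_g$ be 1 if all causes below $g$ are inactive, and 0 otherwise. Under $p^k$, let $u_g=\Pr[g(\sigma)\ne0]$ if $g$ is direct, and $u_g=\Pr[g(\sigma)\ne1]$ if $g$ is dual.

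A direct gate avoids the value 0 iff all its inputs do, and a dual gate avoids 1 iff all its inputs do. So $u_g$ is a product over the inputs of $g$. An input cause contributes $f(0,c)$. An input gate $h$ has the opposite type and contributes $1+z_h-u_h$, because $\Pr[h(\sigma)\ne0]+\Pr[h(\sigma)\ne1]=1+z_h$.

By induction, summing out the auxiliary variables below $g$ leaves $(u_g,1,z_g)$ as a function of $d_g$. Layer $k$ therefore contributes $S_k$ if $t=k$, and 1 otherwise. The total is $\sum_t f(t,e^j)S_t=S_j-S_{j+1}$.

Each layer has $O(nm)$ entries, and the potentials involving $t$ have $O(\eta^2)$ entries in total. ∎

This bounds the size of the factorization only. Junction tree sizes also depend on how the $\eta$ trees overlap and on the rest of the network.

## 10 Conclusion

We have determined when the intensities of a multi-valued NAT model can use different trees under all single-causal probabilities. Without a leak, consecutive trees must be related by switches. With one leak, a single additional step at the leak is allowed between them. Both conditions are decidable in polynomial time, whereas validity for given probabilities is coNP-complete. Safe sequences enlarge the class of NAT models without adding numerical parameters, and they retain a factorization of size linear in the number of causes.

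The proof of Lemma 6 orients a ring to suit one walk, and two walks may require opposite orientations. We leave open the complexity of safety with a fixed number of always-active causes greater than one. The practical cost of inference with layered models also remains to be evaluated.

## References

Das, A. 2013. Rewriting with linear inferences in propositional logic. In *Proc. 24th Inter. Conf. on Rewriting Techniques and Applications*, 158–173.

Das, A., and Straßburger, L. 2016. On linear rewriting systems for Boolean logic and some applications to proof theory. *Logical Methods in Computer Science* 12(4). arXiv:1610.08772.

Fleury, A., and Retoré, C. 1994. The mix rule. *Mathematical Structures in Computer Science* 4(2):273–285.

Gabow, H.; Maheshwari, S.; and Osterweil, L. 1976. On two problems in the generation of program test paths. *IEEE Trans. Software Engineering* 2(3):227–231.

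Guglielmi, A. 2007. A system of interaction and structure. *ACM Trans. Computational Logic* 8(1).

Henrion, M. 1989. Some practical issues in constructing belief networks. In *Uncertainty in Artificial Intelligence 3*, 161–173. Elsevier.

Nguyễn, L. T. D., and Straßburger, L. 2023. A system of interaction and structure III: The complexity of BV and pomset logic. *Logical Methods in Computer Science* 19(4). arXiv:2209.07825.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Retoré, C. 2003. Handsome proof-nets: Perfect matchings and cographs. *Theoretical Computer Science* 294(3):473–488.

Seymour, P. 1979. Sums of circuits. In *Graph Theory and Related Topics*, 341–355. Academic Press.

Sobociński, B. 1952. Axiomatization of a partial system of three-value calculus of propositions. *J. Computing Systems* 1:23–55.

Szeider, S. 2004. On theorems equivalent with Kotzig's result on graphs with unique 1-factors. *Ars Combinatoria* 73:53–64.

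Xiang, Y. 2012. Non-impeding noisy-AND tree causal models over multi-valued variables. *Inter. J. Approximate Reasoning* 53(7):988–1002.

Xiang, Y., and Jia, N. 2007. Modeling causal reinforcement and undermining for efficient CPT elicitation. *IEEE Trans. Knowledge and Data Engineering* 19(12):1708–1718.

Xiang, Y., and Jiang, Q. 2018. NAT model-based compression of Bayesian network CPTs over multivalued variables. *Computational Intelligence* 34(1):219–240.

Xiang, Y., and Jin, Y. 2016. Multiplicative factorization of multi-valued NIN-AND tree models. In *Proc. 29th Inter. Florida Artificial Intelligence Research Society Conf.*

Xiang, Y., and Loker, D. 2018. De-causalizing NAT-modeled Bayesian networks for inference efficiency. In *Proc. 31st Canadian Conf. on Artificial Intelligence*.
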